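# A short proof of local and regional stability for dynamic backstepping control

Claude

*Autonomous unpublished manuscript*

(2027.1)

**Abstract:** A short proof is given for the theorem of Zhang and Qian on dynamic backstepping control of two-level pure-feedback systems. Written in its own error variables, their closed loop is a skew-symmetric coupling of four damped equations, so the norm of the error decreases. Their controller is unchanged, and their design functions remain arbitrary subject to the sign conditions and continuity of the derivatives that the controller uses. When the control Jacobians are invertible, the origin is uniformly asymptotically stable. Under their injectivity assumption, the plant state also tends to zero along every solution that stays in a compact part of the controlled domain. Their solvability assumption is not needed. An example shows that their hypotheses do not imply convergence from every point of the domain.

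## 1. Introduction

Backstepping builds a controller for a triangular system one equation at a time. For strict-feedback plants, Krstić, Kanellakopoulos and Kokotović [1] describe the outcome by an error system whose matrix is a skew-symmetric part plus a negative diagonal. Stability can then be read off, because the skew-symmetric part does not change the length of the error vector.

For pure-feedback plants the virtual controls are defined only implicitly. Ge and Wang [2] approximated them by neural networks. Hovakimyan, Lavretsky and Sasane [3] generated a non-affine input by fast auxiliary dynamics. Zhang and Qian [4] made both the virtual and the actual control states of the controller, and obtained asymptotic stability with no separation of time scales; a journal version appeared in [5]. Related dynamic extensions were developed by Reger and Triska [6] and, for uncertain plants, by Triska, Portella and Reger [7].

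The proof of Theorem 1 in [4] differentiates a Lyapunov function, regroups the derivative into nine terms, and removes the interactions in two rounds of substitution (Eqs. (15)–(21) there). We know of no simpler earlier proof, although we have not compared the full texts of [5]–[7]. In this paper that calculation is replaced by one matrix identity, each row of which needs at most one substitution. No cross term is formed or cancelled. The Lyapunov function is still that of [4], and the skew-symmetric viewpoint is that of [1]. The contribution is to show that this non-affine controller has exactly that structure, and that its errors are local coordinates. The second fact also gives the positive definiteness of the Lyapunov function near the origin, which [4] leaves unchecked.

## 2. The dynamic backstepping controller

We first recall the controller. The plant is

$$\dot x_1=f_1(x_1,x_2),\qquad \dot x_2=f_2(x_1,x_2,u),\tag{1}$$

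where $x_1,x_2,u\in\mathbb R^m$ and $f_1,f_2$ are smooth. As in [4], the origin is an equilibrium: $f_1(0,0)=0$ and, after a constant shift of $u$ if necessary, $f_2(0,0,0)=0$. The controller has the states $x_{2d}$ and $u$, so the closed-loop state is

$$w=(x_1,x_{2d},x_2,u)\in\mathbb R^{4m}.$$

The controlled domain $\mathbb D$ is an open set containing $w=0$.

The designer chooses positive definite matrices $K_{v1},K_{v2}$ and functions $\kappa_1(x_1)$ and $\Gamma(x_1,x_2,x_{2d})$. Put

$$h_1=f_1(x_1,x_{2d})-\kappa_1(x_1),\qquad e=f_1(x_1,x_2)-f_1(x_1,x_{2d}),$$

$$A=\frac{\partial h_1}{\partial x_1},\qquad B=\frac{\partial f_1(x_1,x_2)}{\partial x_2},\qquad B_d=\frac{\partial f_1(x_1,x_{2d})}{\partial x_{2d}},\qquad G=\frac{\partial f_2}{\partial u}.$$

The design functions must satisfy

$$x_1^{\mathrm T}\kappa_1<0\ \text{ for }x_1\ne0,\qquad e^{\mathrm T}B\Gamma<0\ \text{ for }w\in\mathbb D,\ x_2\ne x_{2d}.\tag{2}$$

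The control law, which is Eqs. (10)–(14) of [4] in differential form, is

$$\dot x_{2d}=-K_{v1}B_d^{\mathrm T}h_1-B_d^{-1}\big(Af_1(x_1,x_{2d})+x_1\big),\tag{3}$$

$$\kappa_2=\Gamma-B^{-1}\Big(x_1+A^{\mathrm T}h_1+\frac{\partial e}{\partial x_1}\dot x_1-B_d\dot x_{2d}\Big),\qquad h_2=f_2-\kappa_2,\tag{4}$$

$$\dot u=-K_{v2}G^{\mathrm T}h_2-G^{-1}\Big(\frac{\partial h_2}{\partial x_1}\dot x_1+\frac{\partial h_2}{\partial x_2}\dot x_2+\frac{\partial h_2}{\partial x_{2d}}\dot x_{2d}+B^{\mathrm T}e\Big).\tag{5}$$

Dotted quantities on the right stand for the right-hand sides of Eqs. (1) and (3). In particular, $\kappa_2$ does not depend on $u$.

Eq. (5) contains second derivatives of $\kappa_1$ and first derivatives of $\Gamma$. Their regularity is left implicit in [4]. We take $\kappa_1$ to be $C^2$ and $\Gamma$ to be $C^1$ on $\mathbb D$. The closed-loop vector field is then continuous wherever the inverses exist, so solutions exist locally.

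## 3. Stability through the error system

### 3.1 Main results

The assumptions of [4] are the following, with their original numbers.

**Assumption 1:** The implicit equations $h_1=0$ and $h_2=0$ can be solved for $x_{2d}$ and $u$.

**Assumption 2:** $B$, $B_d$ and $G$ are invertible on $\mathbb D$.

**Assumption 3:** For each $x_1$, the map $f_1(x_1,\cdot)$ is injective on the set of values that $x_2$ and $x_{2d}$ take in $\mathbb D$ with this $x_1$.

It is also required in [4] that the solution $x_{2d}=C_1(x_1)$ of $h_1=0$ be continuous, with $C_1(0)=0$. Neither this requirement nor Assumption 1 will be used. Define the error vector

$$z=(x_1,h_1,e,h_2).$$

**Theorem 1:** Consider the plant (1) under the control law (3)–(5), with the data of Sec. 2, and let Assumption 2 hold.

(a) The origin $w=0$ is uniformly asymptotically stable.

(b) The error $z$ tends to zero along every solution that stays in a compact subset of $\mathbb D$. This includes every solution that starts in a compact connected component of a set $\{w\in\mathbb D:|z|\le c\}$. If Assumption 3 holds, then $x_1$, $x_2$ and $x_{2d}$ tend to zero along all these solutions.

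This is Theorem 1 of [4], with stabilization "in the domain $\mathbb D$" made precise. That conclusion is drawn in [4] from the strict decrease of $|z|^2/2$ on $\mathbb D$, and (a) and (b) are the local and regional conclusions of that argument. The phrase cannot mean convergence from every point of $\mathbb D$, since Sec. 5.2 gives a counterexample that satisfies all the hypotheses of [4].

### 3.2 Proof of Theorem 1

**Step 1: The error system.** By the definitions, $\dot x_1=f_1(x_1,x_{2d})+e=\kappa_1+h_1+e$ and $\dot x_2=\kappa_2+h_2$. The chain rule therefore gives

$$\begin{aligned}
\dot h_1&=A\big(f_1(x_1,x_{2d})+e\big)+B_d\dot x_{2d},\\
\dot e&=\frac{\partial e}{\partial x_1}\dot x_1-B_d\dot x_{2d}+B(\kappa_2+h_2),\\
\dot h_2&=\frac{\partial h_2}{\partial x_1}\dot x_1+\frac{\partial h_2}{\partial x_2}\dot x_2+\frac{\partial h_2}{\partial x_{2d}}\dot x_{2d}+G\dot u.
\end{aligned}$$

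Insert Eq. (3) in the first line, Eq. (4) in the second and Eq. (5) in the third. The result is

$$\dot z=Sz+d,\qquad
S=\begin{bmatrix}0&I&I&0\\-I&0&A&0\\-I&-A^{\mathrm T}&0&B\\0&0&-B^{\mathrm T}&0\end{bmatrix},\qquad
d=\begin{bmatrix}\kappa_1\\-B_dK_{v1}B_d^{\mathrm T}h_1\\B\Gamma\\-GK_{v2}G^{\mathrm T}h_2\end{bmatrix}.\tag{6}$$

The matrix $S$ is skew-symmetric. By Eq. (2) and Assumption 2, each nonzero block of $z$ has a negative inner product with the corresponding block of $d$. Hence

$$\frac{\mathrm d}{\mathrm dt}\frac{|z|^2}{2}=z^{\mathrm T}d<0\qquad\text{whenever }z\ne0.\tag{7}$$

This replaces the whole calculation in [4]. The remaining steps supply the passage to stability, which is only asserted there.

**Step 2: The errors are coordinates centred at the origin.** Let $\varepsilon\downarrow0$. At $x_1=\varepsilon\kappa_1(0)$, the first expression in Eq. (2) is $\varepsilon|\kappa_1(0)|^2+o(\varepsilon)$. At $w=(0,0,\varepsilon\Gamma(0),0)$, the second is $\varepsilon|B(0)\Gamma(0)|^2+o(\varepsilon)$. Neither can be positive, so $\kappa_1(0)=\Gamma(0)=0$. Eqs. (3) and (4) now give $z=0$ at $w=0$.

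The Jacobian $\partial z/\partial w$ is block lower triangular, with the invertible diagonal blocks $I,B_d,B,G$. By the inverse function theorem, $z$ is a $C^1$ coordinate system near the origin.

**Step 3: Convergence.** Let $\Omega\subset\mathbb D$ be compact and let $\delta>0$. On $\Omega\cap\{|z|\ge\delta\}$ the continuous function $z^{\mathrm T}d$ is bounded above by a negative constant. By Eq. (7), a solution that stays in $\Omega$ has $|z|<\delta$ after a time depending only on $\Omega$ and $\delta$.

Also by Eq. (7), a solution starting in a compact component of $\{|z|\le c\}$ cannot leave it, and so exists for all $t\ge0$. The small closed coordinate balls of Step 2 are such components, and they shrink to the origin. This proves (a) and the claims about $z$ in (b).

Finally, at any limit point of a solution in (b) we have $z=0$. Thus $x_1=0$ and $f_1(0,x_2)=f_1(0,x_{2d})=0=f_1(0,0)$ there. Assumption 3 gives $x_2=x_{2d}=0$. ∎

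The same limit points satisfy $f_2(0,0,u)=0$. Hence $u\to0$ as well if $u=0$ is the only root with $(0,0,0,u)\in\mathbb D$.

### 3.3 Design procedure

This subsection explains why the skew symmetry appears, for any number of levels. It is not needed for Theorem 1.

Consider a smooth plant $\dot x_i=f_i(x_1,\dots,x_{i+1})$, $1\le i\le n$, with $x_{n+1}=u$. Assume that $f_i(0)=0$ and that each $\partial f_i/\partial x_{i+1}$ is invertible at the origin. Introduce controller states with $\dot x_{(i+1)d}=\nu_i$, where $x_{(n+1)d}=u$. Put $e_1=x_1$ and

$$h_i=f_i(x_1,\dots,x_i,x_{(i+1)d})-\kappa_i,\qquad e_{i+1}=f_i(x_1,\dots,x_{i+1})-f_i(x_1,\dots,x_i,x_{(i+1)d}).$$

Order the states, the errors and the functions to be designed as

$$w=(x_1,x_{2d},x_2,\dots,x_n,u),\qquad z=(e_1,h_1,\dots,e_n,h_n),\qquad \alpha=(\kappa_1,\nu_1,\dots,\kappa_n,\nu_n).$$

Since $\dot x_i=\kappa_i+h_i+e_{i+1}$ and $e_{n+1}=0$, we have $\dot w=\alpha+Pz$ for a constant matrix $P$. Let $J=\partial z/\partial w$, and split $JP=L+N$ into its block lower triangular part $L$ and its strictly upper part $N$. Then

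$$J\alpha=d-(L+N^{\mathrm T})z\qquad\Longrightarrow\qquad\dot z=(N-N^{\mathrm T})z+d,\tag{8}$$

whatever the entries of $N$ are. For $n=2$ and the vector $d$ of Eq. (6), the last three rows of the left-hand equation are exactly Eqs. (3)–(5). The idea of prescribing a skew-symmetric coupling and a damping term, and then solving for the control, is familiar from passivity-based design [8].

For general $n$, take $d=-z$ and solve the left-hand equation near the origin from the top row down. Suppose that for $j<k$ the blocks $z_j,\alpha_j$ are known smooth functions of $w_1,\dots,w_j$ that vanish at the origin. Then $z_k$ is a known function of $w_1,\dots,w_k$ that vanishes at the origin, and $J_{kk}$ is invertible. Row $k$ involves only $z_1,\dots,z_k$, their derivatives and $\alpha_1,\dots,\alpha_k$. It therefore determines $\alpha_k$, with the same properties. Thus $z$ is a local coordinate system, and Eq. (8) gives $|z(t)|=|z(0)|\exp(-t)$ near the origin.

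## 4. Further discussion

### 4.1 Exponential stability under weaker sign conditions

Eq. (6) retains the coupling terms, which disappear in Eq. (7). They show that the damping of $h_1$ and $h_2$ alone is enough locally.

**Proposition 1:** Let Assumption 2 hold, and replace both strict inequalities in Eq. (2) by non-strict ones. Then the origin is locally exponentially stable. In particular, $\kappa_1=0$ and $\Gamma=0$ are allowed.

**Proof:** Eq. (6) and Step 2 remain valid. In the coordinates $z$, the field $Sz+d$ is $C^1$ and vanishes at $0$. Let $M$ be its Jacobian there. Near the origin, $z^{\mathrm T}(Sz+d)\le-\gamma(|z_2|^2+|z_4|^2)$ for some $\gamma>0$, where $z_2=h_1$ and $z_4=h_2$. Scaling $z$ towards zero gives

$$z^{\mathrm T}Mz\le-\gamma(|z_2|^2+|z_4|^2)\qquad\text{for all }z\in\mathbb R^{4m}.$$

Suppose that $M\zeta=\lambda\zeta$ with $\operatorname{Re}\lambda\ge0$. Apply the inequality to the real and imaginary parts of $\zeta$ and add. This gives $\zeta_2=\zeta_4=0$. The fourth row of the linearized Eq. (6) then gives $\zeta_3=0$, and the second gives $\zeta_1=0$. So $M$ is Hurwitz.

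An equilibrium of a $C^1$ field with a Hurwitz Jacobian is locally exponentially stable [9, Ch. 4]. The $C^1$ change of coordinates preserves this property. ∎

### 4.2 Solutions that approach the boundary

For convergence of the plant state, the compactness in Theorem 1(b) can be relaxed to boundedness.

**Proposition 2:** In the setting of Theorem 1, let Assumptions 2 and 3 hold. Then $(x_1,x_2)\to0$ along every bounded solution $w:[0,\infty)\to\mathbb D$.

**Proof:** We use Barbalat's lemma: a uniformly continuous function on $[0,\infty)$ whose integral converges tends to zero [9, Lemma 8.2].

By Eq. (1), $\dot x_1$ and $\ddot x_1$ are bounded. Since $z^{\mathrm T}d\le x_1^{\mathrm T}\kappa_1\le0$, Eq. (7) shows that $x_1^{\mathrm T}\kappa_1$ is integrable. It therefore tends to zero, and so does $x_1$ by Eq. (2). A second use of the lemma gives $\dot x_1\to0$.

The implicit function theorem provides a continuous $\phi$ near $(0,0)$ with $f_1(x_1,\phi(x_1,y))=y$ and $\phi(0,0)=0$. By Assumption 3, $x_2=\phi(x_1,\dot x_1)$ for large $t$. Hence $x_2\to0$. ∎

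## 5. Illustrative examples

### 5.1 Example 1: Global convergence

The plant simulated in Sec. 5.1 of [4] is

$$\dot x_1=x_1+x_2+\frac{x_2^3}{5},\qquad \dot x_2=x_1x_2+u+\frac{u^3}{7},$$

with $\kappa_1=-x_1$, $\Gamma=-Be$ and $K_{v1}=K_{v2}=1$. Here $B,B_d,G\ge1$ on $\mathbb D=\mathbb R^4$. A bound on $z$ bounds $x_1$, $x_{2d}$, $x_2$ and $u$ in turn, so every set $\{|z|\le c\}$ is compact. Moreover, $f_2(0,0,u)$ vanishes only at $u=0$. The origin is therefore globally asymptotically stable, and Eq. (7) gives $|z(t)|\le|z(0)|\exp(-t)$.

### 5.2 Example 2: The whole domain need not be attracted

Take

$$\dot x_1=\tanh x_2,\qquad\dot x_2=u,$$

with $\kappa_1=-\tanh x_1$, $\Gamma=x_{2d}-x_2$ and $K_{v1}=K_{v2}=1$. Eq. (2) and Assumptions 1–3 hold on $\mathbb D=\mathbb R^4$, and $C_1(x_1)=-x_1$. Thus every hypothesis of [4] is met.

At all points, $|\dot x_1|<1$, $|h_1|<2$, $|e|<2$ and $0<A,B_d\le1$. The second row of Eq. (6) gives

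$$\dot h_1=-x_1+Ae-B_d^2h_1<4-x_1.$$

Suppose that a solution with $x_1(0)\ge9$ exists on $[0,1]$. Then $x_1\ge8$ and $\dot h_1<-4$ throughout that interval, which contradicts $|h_1|<2$. Every such solution therefore escapes in finite time. Some restriction on the solutions, such as the one in Theorem 1(b), is unavoidable.

## 6. Conclusion

The stability theorem of Zhang and Qian follows from the identity $\dot z=Sz+d$, in which $S$ is skew-symmetric and $d$ is damping. Invertible control Jacobians make $z$ a local coordinate system and give uniform asymptotic stability, which is in fact locally exponential. Injectivity of $f_1$ in its second argument is used only to identify the limit of the plant state in the regional statements. The analysis assumes an exact model, as in [4].
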